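# Sharp Learning Rates for Iterate Convergence of Adaptive Learning Rate Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The best ϵ-approximation bound for Iiduka's unified adaptive-learning-rate algorithm with diminishing rates is attained at $\alpha_k\propto k^{-1/2}$, which narrowly fails to be square summable. We ask whether the iterates still converge when the loss is convex and the gradients are exact. Bounded iterates always converge in dimension two, and they can oscillate forever in dimension three. More generally, under an angle condition on the loss, the iterates converge in dimension $d\ge3$ if $\sum_k k^{-1}(k\alpha_k^2)^{d/(d-2)}<\infty$. For regular schedules this condition is also necessary. In the plane the exact condition is $\alpha_k=O(k^{-1/2})$, and no angle condition is needed. The results appear to be new even for the subgradient method.**

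***Index Terms*—Adaptive-learning-rate optimization algorithm, convex optimization, diminishing learning rate, iterate convergence, subgradient method.**

## I. Introduction

Adaptive-learning-rate optimization algorithms (ALROAs), such as AMSGrad [3] and AdaGrad [4], rescale each gradient by a diagonal matrix built from earlier gradients. Their guarantees usually concern loss values or averaged residuals. When the minimizer is not unique, these guarantees do not say whether the parameters themselves settle down.

### A. Existing results

Iiduka [1] analyzed a unified ALROA without assuming a Lipschitz gradient. For $\alpha_k\propto k^{-\eta}$, he bounded the averaged variational inequality after $K$ iterations by $K^{-\min\{\eta,1-\eta\}}$ and therefore recommended $\eta=1/2$. The asymptotic analysis in [2], however, requires $\eta>1/2$.

The same boundary appears in convex optimization. If $\alpha_k\to0$ and $\sum\alpha_k=\infty$, bounded subgradient iterates approach the solution set [5]. The standard proofs that they converge to one point assume $\sum\alpha_k^2<\infty$ [6], [7]. The underlying quasi-Fejér argument extends to variable metrics [8].

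### B. Motivation

The rate recommended in [1] is thus the first power law that these proofs miss. Sampling noise along the solution set adds a random walk with variance of order $\sum\alpha_k^2$, so the natural case to examine is the full batch. Do the iterates converge at $\eta=1/2$? If square summability is not the right condition, what is?

### C. Contribution

The answer depends on the dimension. Define

$$
(\mathrm L_2):\ \sup_k k\alpha_k^2<\infty,\qquad
(\mathrm L_d):\ \sum_{k\ge1}\frac{(k\alpha_k^2)^{d/(d-2)}}{k}<\infty\quad(d\ge3).
$$

For nonincreasing rates, $(\mathrm L_d)$ is membership in the Lorentz space $\ell^{2,\,2d/(d-2)}$, which is strictly larger than $\ell^2$.

Theorem IV.1 shows that $(\mathrm L_d)$ suffices for the unified ALROA with constraints. Theorem IV.2 shows that it is necessary, even for differentiable unconstrained losses. Theorem IV.3 shows that diagonal AdaGrad can already oscillate in the plane.

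**TABLE I: When bounded iterates converge for every convex loss**

| Learning rate | Convergence guaranteed | Source |
|---|---|---|
| $k^{-\eta}$, $1/2<\eta\le1$ | for all $d$ | [6]–[8] |
| $k^{-1/2}$ | iff $d\le2$ | this work |
| $k^{-\eta}$, $0<\eta<1/2$ | iff $d=1$ | this work |
| $k^{-1/2}(\ln k)^{-a}$, $d\ge3$, under (G) below | iff $a>\frac12-\frac1d$ | this work |

### D. Comparisons of our results with recent studies

AdaGrad's iterates converge for convex losses with a Lipschitz gradient [9]. Besançon and Le [10] proved that its bounded iterates converge when the gradient is locally Lipschitz. Theorem IV.3 shows that a continuous gradient is not enough.

The bounded nonconvergent examples in [10], [11] are nonconvex. The convex counterexamples of Bolte and Pauwels [12] concern other methods, such as exact line search. We know of no earlier dimension-dependent replacement for square summability.

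## II. Mathematical Preliminaries

### A. Notation and definitions

For positive definite $H$, put $\|x\|_H^2=\langle x,Hx\rangle$, and let $P_{X,H}$ be the projection onto $X$ in this norm. The Euclidean projection of $g$ onto a subspace $T$ is $g_T$. We write $\phi^*$ for the convex conjugate and $u_+=\max\{u,0\}$. Unindexed $c,C$ are positive constants that do not depend on running indices.

### B. Assumptions

**Assumption II.1**

- (C1) $X\subset\mathbb R^d$ is closed and convex, $f\colon\mathbb R^d\to\mathbb R$ is convex, and $X^\star:=\operatorname{argmin}_Xf\neq\emptyset$.
- (C2) $g_k\in\partial f(x_k)$.
- (C3) The matrices $H_k$ are diagonal, positive definite, nondecreasing, and bounded.
- (C4) $(x_k)$ is bounded.
- (C5) $(\alpha_k)$ is nonincreasing, $\alpha_k\to0$, $\sum\alpha_k=\infty$, and $\sum\alpha_k\beta_k<\infty$.

Conditions (C3) and (C4) are the deterministic forms of (A5)–(A7) in [1]. The diminishing rule of [1] satisfies (C5).

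The angle condition is the following.

**(G)** There is $x^\circ\in\operatorname{ri}X^\star$ such that each bounded $B\subset X$ admits $\mu>0$ with
$$\langle g,x-x^\circ\rangle\ge\mu\|g\|\operatorname{dist}(x,\operatorname{aff}X^\star)\qquad(x\in B,\ g\in\partial f(x)).$$

This is a variant of Goffin's condition [13]. It holds, for example, if $f-\min_Xf\ge c\operatorname{dist}(\cdot,X^\star)$ on $X$. Appendix A shows that it is automatic when $X^\star$ has codimension at most one.

## III. Iterate Convergence Problem

**Problem III.1** *Determine the learning rates for which the following algorithm [1], [2] converges to a point of $X^\star$.*

**Algorithm 1.** Given $\alpha_k\in(0,1)$, $\beta_k,\gamma\in[0,1)$, $x_0\in X$, and $m_{-1}$, iterate
$$m_k=\beta_km_{k-1}+(1-\beta_k)g_k,\qquad
x_{k+1}=P_{X,H_k}\Big(x_k-\frac{\alpha_k}{1-\gamma^{k+1}}H_k^{-1}m_k\Big).$$

The gradient method has $H_k=I$. For $\delta\in[0,1)$, let $V_{k,i}=\delta V_{k-1,i}+(1-\delta)g_{k,i}^2$ with $V_{-1,i}=0$. AMSGrad uses $H_k=\operatorname{diag}(\max_{l\le k}V_{l,i}^{1/2})$. MAdam [2] does the same with $V_{l,i}/(1-\delta^{l+1})$ in place of $V_{l,i}$.

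## IV. Iterate Convergence of Algorithm 1

### A. Learning rates that guarantee convergence

**Theorem IV.1** *Under (C1)–(C5), $(x_k)$ converges to a point of $X^\star$ in each of the following cases:*

i) *$d=1$, or $\sum\alpha_k^2<\infty$;*

ii) *$d=2$ and $(\mathrm L_2)$ holds;*

iii) *$d\ge3$, and $(\mathrm L_d)$ and (G) hold.*

Case i) is essentially classical and is included for completeness. The proof is in Appendix A.

### B. Learning rates that allow oscillation

**Theorem IV.2** *Let $d\ge2$, and let $(\alpha_k)\subset(0,1)$ be a convex sequence that decreases to zero and violates $(\mathrm L_d)$. If $d\ge3$, assume that $k\alpha_k^2$ is eventually monotone. Consider the gradient method, AMSGrad, or MAdam, with $X=\mathbb R^d$ and $\beta_k=\gamma=0$.*

*There are an initial point and a differentiable, Lipschitz, convex $f$ such that $X^\star$ is a compact segment, (C1)–(C5) and (G) hold, and $(x_k)$ does not converge.*

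Diagonal AdaGrad is Algorithm 1 with $\beta_k=\gamma=0$, $\alpha_k\equiv\alpha$, and $H_k=\operatorname{diag}\big((h^2+\sum_{l\le k}g_{l,i}^2)^{1/2}\big)$. Theorem IV.1 does not cover it.

**Theorem IV.3** *For all $\alpha,h>0$, there is a differentiable, Lipschitz, convex function on $\mathbb R^2$, minimized on a compact segment, on which unconstrained diagonal AdaGrad has a bounded nonconvergent trajectory.*

Both proofs are in Appendix B.

### C. Comparison of our results with previous studies

Table I follows by applying Theorems IV.1 and IV.2 to $\alpha(k+1)^{-\eta}$ and $\alpha(k+3)^{-1/2}(\ln(k+3))^{-a}$, where $a\ge0$. For the second schedule, square summability requires $a>1/2$. Under (G), the true threshold is lower by exactly $1/d$.

The exponent has a geometric explanation. While $\alpha_k\approx2^{-j}$, the iterates oscillate across $X^\star$. Their drift along $X^\star$ is about $\omega_j\sum_{\alpha_k\approx2^{-j}}\alpha_k^2$, where $\omega_j$ measures how much the set of available slopes shrinks at that scale. The classical proof amounts to bounding $\omega_j$ by a constant. But the slope sets are nested convex sets of dimension at most $d-1$, which forces $\sum\omega_j^{d/2}<\infty$. Condition $(\mathrm L_d)$ is the dual requirement.

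## V. Conclusion

With exact gradients, the rate $k^{-1/2}$ gives convergence of bounded iterates for all convex losses precisely in dimensions one and two. Under (G), condition $(\mathrm L_d)$ is the exact replacement for square summability among regular schedules. We do not know whether (G) can be removed from Theorem IV.1 iii). The classification of power laws does not depend on it.

## Appendix A. Proof of Theorem IV.1

The first lemma uses the spherical-cap geometry familiar from polytope approximation [14].

**Lemma A.1** *Let $d\ge2$, let $K_0\supset K_1\supset\cdots$ be nonempty compact convex subsets of $\mathbb R^{d-1}$, and put $\omega_i=\max_{g\in K_i}\operatorname{dist}(g,K_{i+1})$. Then $\sum_i\omega_i^{d/2}<\infty$.*

*Proof.* Rescale so that all $\omega_i\le1$, and let $B$ be the unit ball. Suppose that $g$ attains $\omega_i>0$, and let $u$ be the unit vector pointing to $g$ from its projection onto $K_{i+1}$. The cap $\{y\in g+B:\langle y-g,u\rangle>1-\omega_i\}$ lies in $K_i+B$ and misses $K_{i+1}+B$. Its volume is at least $c\omega_i^{d/2}$. These caps are disjoint subsets of $K_0+B$. ∎

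**Lemma A.2** *Let $T\ne\{0\}$ be a subspace of $\mathbb R^d$ and $r,R>0$. Let $\phi\colon\mathbb R^d\to\mathbb R$ be convex and vanish on $\{t\in T:\|t\|\le r\}$. There is a nondecreasing function $E\ge0$ with the following properties.*

a) *If $t\in T$, $\|t\|\le R$, $\|x-t\|\le s\le\min\{1,r/8\}$, and $g\in\partial\phi(x)$, then*
$$\langle g,t\rangle\ge\tfrac r4\|g_T\|-E(s).$$

b) *If $d=1$, then $E=0$. If $d\ge2$ and $\alpha_k\downarrow0$ satisfies $(\mathrm L_d)$, then $\sum_k\alpha_kE(\lambda\alpha_k)<\infty$ for every $\lambda>0$.*

*Proof.* We have $\phi^*(g)\ge r\|g_T\|$ for all $g$. Let $M>0$ bound the subgradients of $\phi$ on the ball of radius $R+1$. Put
$$\theta=\frac1{4(1+R/r)},\qquad\rho_i=2M(R+1)\theta^i.$$
Let $K_i$ be the projection onto $T^\perp$ of $\{g:\|g\|\le M,\ \phi^*(g)\le\rho_i\}$. The $K_i$ are nested, compact, and convex. They are nonempty because $\phi^*=0$ on $\partial\phi(0)$. With $\omega_i$ as in Lemma A.1, define
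$$w_i=\omega_i+\omega_{i+1},\qquad E(s)=(1+R/r)\sup\{\rho_i:\rho_{i+1}<4w_is\},$$
where $\sup\emptyset=0$.

a) Put $\rho=\phi^*(g)=\langle g,x\rangle-\phi(x)\le\rho_0$. If $\rho=0$, then $g_T=0$ and the claim holds. Otherwise $\rho_{i+1}<\rho\le\rho_i$ for some $i$. Choose $g'$ with $\phi^*(g')\le\rho_{i+2}\le\theta\rho$ and $\|(g-g')_{T^\perp}\|\le w_i$. Then $\|g'_T\|\le\theta\rho/r$ and $\|g-g'\|\le w_i+2\rho/r$.

Since $\phi(x)\ge\langle g',x\rangle-\theta\rho$,
$$\rho\le\langle g-g',x\rangle+\theta\rho\le\langle g,t\rangle+\theta\rho(1+R/r)+(w_i+2\rho/r)s.$$
Hence $\rho/2\le\langle g,t\rangle+w_is$. If $w_is\le\rho/4$, this gives $\langle g,t\rangle\ge\rho/4\ge r\|g_T\|/4$. Otherwise $\rho_{i+1}<4w_is$, and
$$\tfrac r4\|g_T\|-\langle g,t\rangle\le(1+R/r)\rho_i\le E(s).$$

b) If $d=1$, all $w_i$ vanish. Otherwise put $p=d/2$ and $e_j=2^jE(\lambda2^{1-j})$. Summing geometric series and using Lemma A.1,
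$$\sum_je_j^p\le C\sum_i\ \sum_{j:\,2^j\rho_{i+1}<8\lambda w_i}(2^j\rho_i)^p\le C\sum_iw_i^p<\infty.$$
Let $N_j=\#\{k\ge1:\alpha_k>2^{-j}\}$. Grouping the $\alpha_k$ dyadically gives
$$\sum_{k\ge1}\alpha_kE(\lambda\alpha_k)\le2\sum_j4^{-j}N_je_j.$$
For $d=2$, the numbers $4^{-j}N_j\le N_j\alpha_{N_j}^2$ are bounded. For $d\ge3$ and $q=d/(d-2)$,
$$\sum_j(4^{-j}N_j)^q\le q\sum_kk^{q-1}\sum_{j:\,2^{-j}<\alpha_k}4^{-jq}\le C\sum_kk^{q-1}\alpha_k^{2q}<\infty.$$
Hölder's inequality finishes the proof. ∎

*Proof of Theorem IV.1.* Normalize so that $0\in\operatorname{ri}X^\star$ and $f(0)=0$, taking $x^\circ=0$ in case iii). Put $T=\operatorname{span}X^\star$ and
$$y_k=P_{X,H_k}(x_k-\alpha_kH_k^{-1}g_k)=x_k-\alpha_kH_k^{-1}(g_k+n_k),$$
where $n_k$ is normal to $X$ at $y_k$.

The sequences $g_k$ and $m_k$ are bounded. So is $n_k$, because $\|y_k-x_k\|\le C\alpha_k$. Also $\|x_{k+1}-y_k\|\le C\alpha_k(\beta_k+\gamma^{k+1})$. Therefore
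$$\varepsilon_k:=\|x_{k+1}-y_k\|+\|H_{k+1}-H_k\|$$
is summable. Subtract $u$ from both sides of $y_k+\alpha_kH_k^{-1}n_k=x_k-\alpha_kH_k^{-1}g_k$ and take squared norms. This gives
$$\|y_k-u\|_{H_k}^2\le\|x_k-u\|_{H_k}^2-2\alpha_k\langle g_k,x_k-u\rangle-2\alpha_k\langle n_k,y_k-u\rangle+C\alpha_k^2\|g_k\|^2.\tag{1}$$

*Step 1: the iterates approach $X^\star$.* Let $\Delta_k=\min_{u\in X^\star}\|x_k-u\|_{H_k}^2$. By (1),
$$\Delta_{k+1}\le\Delta_k-2\alpha_kf(x_k)+C\alpha_k^2+C\varepsilon_k.$$
Fix $\sigma>0$. By compactness, $f(x_k)$ is bounded away from zero when $\Delta_k\ge\sigma$. Thus $\Delta_k<\sigma$ infinitely often, and eventually $\Delta_{k+1}\le\max\{\Delta_k,2\sigma\}+C\varepsilon_k$. It follows that $\limsup\Delta_k\le2\sigma$, and so $\Delta_k\to0$. If $T=\{0\}$, we are done.

*Step 2: reduction.* Choose $r>0$ such that $X^\star$ contains the ball of radius $r$ in $T$. For $u$ in this ball, $x\in X$, and $g\in\partial f(x)$, we have $\langle g,x-u\rangle\ge0$ and $\langle n_k,y_k-u\rangle\ge0$. Hence
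$$\langle g,x\rangle\ge r\|g_T\|,\qquad\langle n_k,y_k\rangle\ge r\|(n_k)_T\|.\tag{2}$$

Let $\Pi_k=P_{T,H_k}$ and $\tau_k=\|(g_k)_T\|+\|(n_k)_T\|$. For any $v$,
$$\|\Pi_kH_k^{-1}v\|_{H_k}=\max\{\langle v,u\rangle:u\in T,\ \|u\|_{H_k}\le1\}\le C\|v_T\|.\tag{3}$$
Since $P_{T,H}$ is smooth in $H$, we get $\|\Pi_{k+1}x_{k+1}-\Pi_kx_k\|\le C(\alpha_k\tau_k+\varepsilon_k)$. By Step 1, $x_k-\Pi_kx_k\to0$. It therefore suffices to prove
$$\sum_k\alpha_k\tau_k<\infty.\tag{4}$$
If $\sum\alpha_k^2<\infty$, this follows from (1) with $u=0$ and (2).

In all remaining cases (G) holds. Indeed, if $\dim T^\perp\le1$, then (2) gives, on bounded subsets of $X$,
$$\|g_{T^\perp}\|\|x_{T^\perp}\|=|\langle g,x\rangle-\langle g_T,x_T\rangle|\le C\langle g,x\rangle,\qquad\|g_T\|\|x_{T^\perp}\|\le C\langle g,x\rangle.$$

*Step 3: a potential that ignores small oscillations.* For a large constant $\lambda$, define
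$$\Psi_k(x)=\max\big\{\|x\|_{H_k}^2,\ \|\Pi_kx\|_{H_k}^2+\lambda^2\alpha_k^2\big\}.$$

Suppose first that $\|y_k-\Pi_ky_k\|_{H_k}\ge\lambda\alpha_k$. Then $\Psi_k(y_k)=\|y_k\|_{H_k}^2$ and $\operatorname{dist}(x_k,T)\ge(c\lambda-C)\alpha_k$. By (G), we can fix $\lambda$ so that the last term of (1) is at most $\alpha_k\langle g_k,x_k\rangle$. Then (1) and (2) give
$$\Psi_k(y_k)\le\Psi_k(x_k)-r\alpha_k\tau_k.$$

Otherwise the second term defines $\Psi_k(y_k)$, and both $x_k$ and $y_k$ lie within $\lambda'\alpha_k$ of $t=\Pi_kx_k$, for a constant $\lambda'$. By (3),
$$\|\Pi_ky_k\|_{H_k}^2\le\|t\|_{H_k}^2-2\alpha_k\langle g_k+n_k,t\rangle+C\alpha_k^2\tau_k^2.$$
Apply Lemma A.2 to $f$ at $x_k$. Apply it also to $(\sup_l\|n_l\|)\operatorname{dist}(\cdot,X)$ at $y_k$, where $n_k$ is a subgradient. Let $E$ be the sum of the two error functions. Since $\alpha_k\tau_k\to0$, for large $k$ we obtain
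$$\Psi_k(y_k)\le\Psi_k(x_k)-\tfrac r4\alpha_k\tau_k+2\alpha_kE(\lambda'\alpha_k).$$

This last inequality thus holds in both cases. Moreover, $\alpha_{k+1}\le\alpha_k$ gives $\Psi_{k+1}(x_{k+1})\le\Psi_k(y_k)+C\varepsilon_k$. Summing and using Lemma A.2 b) proves (4). ∎

## Appendix B. Proofs of Theorems IV.2 and IV.3

As in [9, Section 4.1] and [12], we prescribe a trajectory and then fit a convex function to it. Write $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$ and $S=[-1,1]\times\{0\}$. The first lemma adapts the Orlicz-type smoothing of a supremum from renorming theory [15].

**Lemma B.1** *Let $(P_\nu)$ be a sequence of convex functions that are $C^1$ outside $S$, negative on $S$, and $L_\nu$-Lipschitz with $L_\nu\to0$. Suppose that $F=\sup_\nu P_\nu$ is positive outside $S$. Let $x_k\notin S$ satisfy $\operatorname{dist}(x_k,S)\to0$, and suppose that exactly one function $P_{\nu(k)}$ attains $F(x_k)$.*

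*For all sufficiently small $\rho_\nu>0$, there is a differentiable, Lipschitz, convex $f\ge0$ that vanishes exactly on $S$ and satisfies $\nabla f(x_k)=\nabla P_{\nu(k)}(x_k)$. For $x\notin S$, $\nabla f(x)$ is a convex combination of gradients $\nabla P_\nu(x)$ with $P_\nu(x)\ge F(x)-\rho_\nu$.*

*Proof.* Take $\rho_\nu$ with
$$2\rho_\nu\le-\max_SP_\nu,\qquad\rho_\nu\le\inf\{F(x_k)-P_\nu(x_k):\nu(k)\ne\nu\}.$$
The infimum is positive, since each term is positive, $F(x_k)>0$, and $\limsup_kP_\nu(x_k)<0$. Define
$$\Phi(x,y)=\sum_\nu\Big(1+\frac{P_\nu(x)-y}{\rho_\nu}\Big)_+^2,\qquad f(x)=\min\{y\ge0:\Phi(x,y)\le1\}.$$
Since $\Phi$ is convex, so is $f$. Moreover,
$$F_+\le f\le\sup_\nu\big(L_\nu\operatorname{dist}(\cdot,S)-\rho_\nu\big)_+.$$
The right side is $o(\operatorname{dist}(\cdot,S))$ near $S$, so $f$ is differentiable on $S$.

Near $(x,f(x))$ with $x\notin S$, only finitely many terms of $\Phi$ are nonzero. At that point $\Phi=1$ and $\partial_y\Phi<0$. The implicit function theorem gives differentiability and the asserted convex combination. Finally, $\Phi(x_k,F(x_k))=1$, and only the term $\nu(k)$ is nonzero there. ∎

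Call vectors $v_j\in\mathbb R^{d-1}$ and numbers $\epsilon_j>0$ ($j\ge1$) a *slope path* if the following hold:

- $s_j:=\|v_j\|\le1$ and $\epsilon_j\le s_j^2$ are nonincreasing, and $s_j\to0$;
- $\langle v_i,v_j\rangle\ge\frac34s_is_j$ for all $i,j$;
- with $D_j:=\langle v_j-v_{j+1},v_j\rangle$, for all $l\ge j+2$,
$$D_j\le2\epsilon_j,\qquad\|v_j-v_{j+1}\|^2\ge\epsilon_{j+1},\qquad\langle v_{j+1}-v_l,v_j\rangle\ge\epsilon_{j+1}/3.\tag{5}$$

In particular,
$$2D_j=\|v_j-v_{j+1}\|^2+(s_j^2-s_{j+1}^2)\ge\epsilon_{j+1}.\tag{6}$$

Let $(\alpha_k)$ be as in Theorem IV.2, and put $a_k=\sum_{i\ge0}(-1)^i\alpha_{k+i}$. Then $a_k+a_{k+1}=\alpha_k$. Convexity of $(\alpha_k)$ gives $a_k\ge a_{k+1}$, so $\alpha_k/2\le a_k\le\alpha_k$. For integers $-1=k_0<k_1<\cdots$, write
$$A_j=a_{k_j},\qquad\Sigma_j=\sum_{k_{j-1}<k<k_j}\alpha_k.$$

**Lemma B.2** *Suppose that a slope path, integers $k_j$, and numbers $\bar b_j>0$ satisfy*
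$$A_{j+1}\le\frac{A_j}{64},\quad\bar b_{j+1}\le\frac{\bar b_j}2,\quad\bar b_j\le\frac{A_j\epsilon_{j+1}}{20},\quad\bar b_j\Sigma_j\le\frac14,\quad\sum_j\bar b_j\Sigma_j=\infty.\tag{7}$$
*Then the conclusion of Theorem IV.2 holds for the gradient method.*

*Proof.* *The trajectory.* Stage $j$ consists of the indices $k_{j-1}<k\le k_j$. In this stage put $\sigma=(-1)^k$ and $z_k=\sigma a_kv_j$. With $b_j=\pm\bar b_j$ and $\lambda_j=A_j/\alpha_{k_j}\in[1/2,1)$, set
$$g_k=\begin{cases}(b_j,\sigma v_j),&k<k_j,\\ \lambda_j(b_j,\sigma v_j)+(1-\lambda_j)(b_{j+1},\sigma v_{j+1}),&k=k_j.\end{cases}$$
The $z$-component of $x_{k+1}=x_k-\alpha_kg_k$ holds because $a_k+a_{k+1}=\alpha_k$. The first component defines $t_k$, starting from $t_0=0$.

Take $b_1>0$. Choose $b_{j+1}$ positive if $t_{k_j}\ge1/4$, negative if $t_{k_j}\le-1/4$, and of the same sign as $b_j$ otherwise. The steps $k=k_j$ move $t$ by at most $\sum\bar b_j\le1/10$ in total. The other steps of a stage move it by at most $1/4$. Hence $|t_k|\le1$ for all $k$. Since $\sum\bar b_j\Sigma_j=\infty$, the sign changes infinitely often, and $(t_k)$ does not converge.

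*The affine pieces.* Define
$$c_j=\sum_{i\ge j}\big[A_iD_i+(b_i-b_{i+1})t_{k_i}\big],\qquad\ell_j^\pm(t,z)=b_jt\pm\langle v_j,z\rangle-c_j.$$
By (6) and (7), $\bar b_i\le A_iD_i/10$. Each bracket therefore lies between $0.85A_iD_i$ and $1.15A_iD_i$, so
$$8\bar b_j\le c_j\le3A_j\epsilon_j.$$

Fix $k$ in stage $j$ and abbreviate $\ell_l=\ell_l^\sigma(x_k)$, which exceeds $\ell_l^{-\sigma}(x_k)$. First,
$$\ell_j-\ell_{j+1}=(a_k-A_j)D_j+(b_j-b_{j+1})b_j\sum_{i=k}^{k_j-1}\alpha_i.$$
This is positive for $k<k_j$ and zero for $k=k_j$. Second, for $l\ge j+2$, (5) gives
$$\ell_{j+1}-\ell_l\ge A_j\epsilon_{j+1}/3-2c_{j+1}>0.$$
Third, for $l<j$,
$$\ell_j-\ell_l=\sum_{i=l}^{j-1}\big[A_iD_i+(b_i-b_{i+1})(t_{k_i}-t_k)\big]-a_k\langle v_l-v_j,v_j\rangle.$$
Here $a_k\le A_i$ and $\langle v_l-v_j,v_j\rangle\le\frac12\sum_{i=l}^{j-1}(s_i^2-s_{i+1}^2)$. By (6),
$$\ell_j-\ell_l\ge\sum_{i=l}^{j-1}\big(A_i\epsilon_{i+1}/2-3\bar b_i\big)>0.$$
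Thus $\ell_j^\sigma$ is the unique largest piece at $x_k$, except for a tie with $\ell_{j+1}^\sigma$ at $k=k_j$.

*Completing the family.* Add the functions
$$B_j=\tfrac12s_j\operatorname{dist}(\cdot,S)-2c_j.$$
At every iterate, $B_l<\ell_l$. Their supremum is positive outside $S$ because $c_j/s_j\to0$. To break the ties, also add
$$M_j=\lambda_j\ell_j^\sigma+(1-\lambda_j)\ell_{j+1}^\sigma+\zeta_j,\qquad\sigma=(-1)^{k_j}.$$
Choose $\zeta_j\in(0,c_j/8]$ so small that $M_j(x_k)$ is below the largest $\ell_l^\pm(x_k)$ for every $k\neq k_j$. This is possible for the same reason that the infimum in Lemma B.1 is positive.

At each $x_k$ there is now a unique largest function, and its gradient is $g_k$. Apply Lemma B.1, with $\rho_\nu\le c_j/8$ for the functions of index $j$.

*Condition (G).* Each function $P$ of index $j$ has $P(0)\le-c_j/4$ and $\|\nabla P\|\le2s_j$. Suppose that $x\notin S$ and $P(x)\ge F(x)-c_j/8$. Convexity and $F(x)\ge\max\{0,B_j(x)\}$ give
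$$\langle\nabla P(x),x\rangle\ge F(x)+\frac{c_j}8\ge\frac{s_j\operatorname{dist}(x,S)}{32}\ge\frac{\|\nabla P(x)\|\operatorname{dist}(x,S)}{64}.$$
The resulting inequality passes to convex combinations, and hence to $\nabla f(x)$. ∎

The next lemma shows that the exponent in Lemma A.1 can be fully used.

**Lemma B.3** *Let $d\ge3$ and $q=d/(d-2)$. If $Q_j>0$ is nonincreasing and $\sum Q_j^q=\infty$, then some slope path satisfies $\sum\epsilon_jQ_j=\infty$.*

*Proof.* Let $Y=[0,w]^{d-2}$ with $w=1/(4\sqrt d)$, and put $u(y)=(y,\sqrt{1-\|y\|^2})$. On $Y$,
$$\tfrac12\|y-y'\|^2\le1-\langle u(y),u(y')\rangle\le\tfrac8{15}\|y-y'\|^2.\tag{8}$$

A *sweep* of mesh $h\in\{w/2,w/4,\ldots\}$ traverses the grid $Y\cap(2h\mathbb Z)^{d-2}$ in back-and-forth order, from a given corner to another corner. The midpoint of each traversed edge is inserted. A sweep has at least $ch^{2-d}$ steps of length $h$, and its nonconsecutive points are at distance at least $\sqrt2h$.

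Concatenate sweeps with nonincreasing meshes to obtain $y_0,y_1,\ldots$, and let $h_j=\|y_j-y_{j-1}\|$. Assign radius $1$ to the first sweep. After a sweep of mesh $h$, multiply the radius by $1-h^2$. Let $s_j$ be the radius of the sweep containing the step $y_{j-1}\to y_j$, and set
$$v_j=s_ju(y_j),\qquad\epsilon_j=s_j^2h_j^2.$$
For $l\ge j+2$,
$$\langle v_{j+1},u(y_j)\rangle\ge s_{j+1}\big(1-\tfrac8{15}h_{j+1}^2\big),\qquad\langle v_l,u(y_j)\rangle\le s_{j+1}(1-h_{j+1}^2).$$
The second bound follows from (8) if steps $j+1$ and $l$ lie in the same sweep, and from the decrease of the radius otherwise. Together they give the third inequality of (5). The other two follow from
$$D_j\le s_j^2\big(1-(1-h_j^2)^2\big),\qquad\|v_j-v_{j+1}\|^2\ge s_js_{j+1}h_{j+1}^2.$$
The bound on $\langle v_i,v_j\rangle$ follows from (8).

It remains to choose the meshes. Put $p=d/2$ and $\omega_j=\kappa Q_j^{q-1}/\sum_{i\le j}Q_i^q$, with $\kappa>0$ such that $\omega_1\le w^2/4$. This sequence is nonincreasing. By the Abel–Dini theorem,
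$$\sum\omega_jQ_j=\infty,\qquad\sum\omega_j^p<\infty.$$
The *normal rule* gives a sweep beginning with step $J$ the smallest mesh with $h^2\ge\omega_J$. Then $h^2<4\omega_J$.

Suppose that this rule is used for all sweeps from some point on, and let $o_n$ be the value of $\omega_J$ for the $n$th of them. That sweep has at least $co_n^{1-p}$ steps, each with $\omega_j\ge o_{n+1}$. Hence $\sum_no_{n+1}^po_n^{1-p}<\infty$. Summing the AM–GM inequality
$$p\,o_{n+1}\le o_{n+1}^po_n^{1-p}+(p-1)o_n$$
gives $\sum o_n<\infty$. Thus $\inf s_j>0$, and $h_j^2\ge\omega_j$ yields $\sum\epsilon_jQ_j=\infty$.

We may therefore alternate two finite phases forever. First use the normal rule until $\sum\epsilon_jQ_j$ has grown by at least one. Then repeat the current mesh until the radius has at least halved. The meshes remain nonincreasing, $s_j\to0$, and the sum diverges. ∎

*Proof of Theorem IV.2.* We first verify (7) in two cases.

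*Case 1: $k\alpha_k^2$ is unbounded.* For a unit vector $e$, take the slope path $v_j=2^{-j}e$, $\epsilon_j=4^{-j}$. We have
$$A_j\Sigma_j\ge(k_j-k_{j-1}-1)\alpha_{k_j}^2/2.\tag{9}$$
Thus we can choose the $k_j$ successively so that $A_j\Sigma_j\ge5/\epsilon_{j+1}$, $A_{j+1}\le A_j/64$, and $\Sigma_{j+1}\ge2\Sigma_j$. Then $\bar b_j=1/(4\Sigma_j)$ satisfies (7).

*Case 2: $k\alpha_k^2$ is bounded.* Then $d\ge3$. Take $k_j=2^{16j}N$ for $j\ge1$. For large $N$, eventual monotonicity and boundedness give $k_{j+1}\alpha_{k_{j+1}}^2\le4k_j\alpha_{k_j}^2$, and so $A_{j+1}\le A_j/64$.

Put $Q_j=\min_{1\le i\le j}k_i\alpha_{k_i}^2$. Then $\sum Q_j^q=\infty$. This follows by condensation if $k\alpha_k^2$ is eventually nonincreasing, and otherwise $Q_j$ is constant. By (9) and $\alpha_k=O(k^{-1/2})$,
$$Q_j/4\le A_j\Sigma_j\le C.$$
Take the path from Lemma B.3 and $\bar b_j=\kappa A_j\epsilon_{j+1}$ with $\kappa>0$ small. Since $\sum\epsilon_{j+1}Q_j\ge\sum\epsilon_{j+1}Q_{j+1}=\infty$, (7) holds.

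Lemma B.2 now settles the gradient method.

*AMSGrad and MAdam.* Replace $f$ by $\kappa^2f(\cdot/\kappa)$ and $x_k$ by $\kappa x_k$. This preserves the recursion and makes all iterates and gradients $O(\kappa)$. Let $\chi=(1-\delta)^{-1/2}$ for AMSGrad and $\chi=1$ for MAdam. With $\mathbf 1$ the all-ones vector, redefine $x_0=x_1+\alpha_0\chi\mathbf 1$, and put
$$\ell(x)=\chi\langle\mathbf 1,x-x_1\rangle-\alpha_0\chi^2d/2.$$
Replace $f$ by the smoothed maximum $f+\psi(\ell-f)$, where $\psi$ is convex and $C^1$, with $\psi(u)=u_+$ for $|u|\ge\alpha_0/8$. The new function is convex, Lipschitz, and differentiable.

For small $\kappa$, it is unchanged near $\kappa S$ and near $x_1,x_2,\ldots$, and it equals $\ell$ near $x_0$. Condition (G) persists by compactness. Now $g_0=\chi\mathbf 1$, and all later gradients have norm at most one. Hence $H_k=I$ for all $k$, and the trajectory is $x_0,x_1,x_2,\ldots$ ∎

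*Proof of Theorem IV.3.* Index the iterates by $n\ge N$, with $N$ large and fixed. Set
$$a_n=\frac\alpha{\sqrt{8n}},\quad r_n=\frac{a_n+a_{n+1}}\alpha,\quad h_n=h\prod_{i=N}^n(1-r_i^2)^{-1/2},\quad s_n=r_nh_n,\quad b_n=\frac{\kappa\cos\ln n}n.$$
Constants below do not depend on $\kappa\in(0,1]$. We have $h_n^2=h^2+\sum_{i=N}^ns_i^2$ and $s_{n+1}/s_n=1-1/(4n)+O(n^{-2})$. Therefore $s_n\asymp n^{-1/4}$ and $s_n-s_{n+1}\asymp n^{-5/4}$.

With gradients $(b_n,(-1)^ns_n)$ and initial point $(0,(-1)^Na_N)$, AdaGrad produces $z_n=(-1)^na_n$. Its first denominator is $h'+O(1/n)$ for some $h'\ge h$. Hence $t_n=O(\kappa)$, and $t_n+(\alpha\kappa/h')\sin\ln n$ converges. In particular, $(t_n)$ does not converge.

Let $(\bar t_i,\bar a_i)$ be the midpoint of $(t_i,a_i)$ and $(t_{i+1},a_{i+1})$. Define
$$c_n=\sum_{i\ge n}\big[(s_i-s_{i+1})\bar a_i+(b_i-b_{i+1})\bar t_i\big],\qquad\ell_n^\pm(t,z)=b_nt\pm s_nz-c_n.$$
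For small $\kappa$, we have $|t_n|\le1$, $c_n\asymp n^{-3/4}$, and $c_n\ge2|b_n|$. With $\sigma=(-1)^n$,
$$(\ell_i^\sigma-\ell_{i+1}^\sigma)(x_n)=(s_i-s_{i+1})(a_n-\bar a_i)+(b_i-b_{i+1})(t_n-\bar t_i).$$

Put $\vartheta=\min\{1,|n-i-\frac12|/i\}$. Then $|a_n-\bar a_i|\ge c\vartheta i^{-1/2}$. Also $|t_n-\bar t_i|\le C\kappa\vartheta$, because $t_n=O(\kappa)$ has increments $O(\kappa/n)$. The first term thus has absolute value at least $c\vartheta i^{-7/4}$, and the second at most $C\kappa^2\vartheta i^{-2}$.

For small $\kappa$, the difference is therefore positive when $i\ge n$ and negative when $i<n$. So $\ell_n^\sigma$ is the unique largest piece at $x_n$.

Add the functions $\frac12s_i\operatorname{dist}(\cdot,S)-2c_i$. They lie below $\ell_i^\sigma$ at every iterate, and their supremum is positive outside $S$. Lemma B.1 gives the required $f$. ∎

## References

[1] H. Iiduka, "ϵ-approximation of adaptive leaning rate optimization algorithms for constrained nonconvex stochastic optimization," *IEEE Transactions on Neural Networks and Learning Systems*.

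[2] H. Iiduka, "Appropriate learning rates of adaptive learning rate optimization algorithms for training deep neural networks," *IEEE Transactions on Cybernetics*, 2021.

[3] S. J. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," in *International Conference on Learning Representations*, 2018.

[4] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *Journal of Machine Learning Research*, vol. 12, 2011.

[5] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[6] R. Correa and C. Lemaréchal, "Convergence of some algorithms for convex minimization," *Mathematical Programming*, vol. 62, 1993.

[7] Ya. I. Alber, A. N. Iusem, and M. V. Solodov, "On the projected subgradient method for nonsmooth convex optimization in a Hilbert space," *Mathematical Programming*, vol. 81, 1998.

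[8] P. L. Combettes and B. C. Vũ, "Variable metric quasi-Fejér monotonicity," *Nonlinear Analysis*, vol. 78, 2013.

[9] C. Traoré and E. Pauwels, "Sequential convergence of AdaGrad algorithm for smooth convex optimization," arXiv:2011.12341.

[10] M. Besançon and T. Q. Le, "On the iterate convergence of AdaGrad for generalized smooth convex optimization," arXiv:2608.00482, 2026.

[11] R. Ríos-Zertuche, "Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions," *Mathematics of Operations Research*, vol. 47, 2022.

[12] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming*, vol. 195, 2022.

[13] J.-L. Goffin, "On convergence rates of subgradient optimization methods," *Mathematical Programming*, vol. 13, 1977.

[14] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, 1974.

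[15] P. Hájek and M. Johanis, *Smooth Analysis in Banach Spaces*. De Gruyter, 2014.
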